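# Improper PAC-learning at fixed accuracy: subexponential time for all free-fermionic states, polynomial time for short-range ones and for commuting-projector states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittel, Mele, Eisert and Leone proved that fitting a free-fermionic state to a list of Majorana expectation values is NP-hard. They asked whether an algorithm that does not fit such a state could still predict unseen expectation values. We give such algorithms. They work for every distribution over Majorana strings of arbitrary weight, tolerate small bounded label errors, and output a classical predictor. At any fixed accuracy, every $n$-mode free-fermionic state is learned in time $2^{\tilde O(\sqrt n)}$. The time is polynomial if the $j$-th largest entry in each row of the correlation matrix is $O(j^{-\beta})$ for a fixed $\beta>1$, which covers gapped ground states and thermal states of quadratic lattice Hamiltonians. We also obtain polynomial time at fixed accuracy for an interacting class: unique ground states of commuting projectors of bounded size and bounded degree. This class contains all states prepared by constant-depth circuits with arbitrary gates and connectivity. In both polynomial-time cases, we prove that the signs of all large expectation values are described by one low-degree polynomial over $\mathbb F_2$.

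## 1 Introduction

Suppose an experiment reports expectation values of observables drawn from a distribution that we do not control. Can we predict the expectation value of the next observable? Aaronson showed that $O(n)$ examples suffice for any $n$-qubit state [Aar07], but his algorithm takes exponential time. Under Pauli measurements, the main class known to admit a fast algorithm is that of stabilizer states [Roc18].

Free-fermionic states are a natural next candidate, since they are easy to simulate and to reconstruct by tomography. Bittel, Mele, Eisert and Leone [BMEL25] showed, however, that finding a free-fermionic state consistent with given data is NP-hard. They left open whether some other algorithm could generalize efficiently.

In this work, we answer this question positively, at every fixed accuracy, for free-fermionic states whose correlations decay fast enough. For arbitrary free-fermionic states we give a subexponential algorithm. We then show that the polynomial-time result does not rest on Wick's theorem, by proving it for a large class of interacting states.

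#### Implications for PAC-learning of quantum states

There are only polynomially many observables of bounded weight, so their values can be memorized. The difficulty lies in strings of large weight, such as subsystem parities and string order parameters. Exponentially many of these can have large expectation values. Their signs encode parity functions even for product states, so low-degree real regression fails. Gaussian elimination handles parities, but it does not tolerate even a small rate of wrong signs.

We therefore learn magnitudes over $\mathbb R$ and signs over $\mathbb F_2$. The main work is to show that the signs have an exact algebraic structure, although the state need not have any Pauli stabilizer besides total parity.

The satisfiable instances in the six-body reduction of [BMEL25] come from correlation matrices with $4\times4$ diagonal blocks. These lie in our polynomial-time class. Hence, on one and the same class, proper learning is NP-hard while prediction for strings of any weight is efficient. That reduction uses two modes per Boolean variable, so under the exponential time hypothesis it also excludes a proper learner as fast as our general algorithm.

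#### Different notions of learning

Our hypothesis is a classical circuit that maps an observable to a number. It need not arise from a quantum state. This is improper learning in the usual sense of learning theory, and it asks for less than the definitions in [Yog19, BMEL25], which require a hypothesis state.

In tomography of free fermions [AG23, BMEL24] or of shallow circuits [HLB+24], the learner chooses the measurements. Here it does not. Our labels are estimates with bounded error. With unreliable labels, even stabilizer states contain the problem of learning parity with noise [GL22].

#### Further related works

Our algorithms combine Gaussian elimination, used for stabilizer states in [Roc18], with linear programming over low-degree monomials, as in [KS04]. We know of no earlier bound below $2^{O(n)}$ for PAC-learning arbitrary free-fermionic states, or arbitrary constant-depth circuit states, under Pauli measurements.

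Several tools come from elsewhere. The stability of the sign of a Pfaffian under gapped deformations is familiar from [Kit01]. Bravyi, Gosset and Liu [BGL23] showed that a shallow circuit with a large output probability has few excitations. They used this to estimate magnitudes, though not signs, of Pauli mean values of a known circuit. Lemma 6 below uses their concentration argument.

Zero-freeness and cluster expansions for quantum mean values appear in [BGM21, MM23]. Coudron et al. [CGN+26] combine such an expansion with a separate treatment of a few exceptional qubits. Lemma 8 is of this type, and its proof uses Dobrushin's induction [Dob96]. Those works evaluate a quantity for a known circuit. The new step here, Lemma 9, gives exact relations among the signs of different observables, which can be learned without knowing the state.

#### Organization

Sections 1.1–1.3 give the problem, the results and open questions. Section 2 collects basic facts and reduces learning to statements about polynomials. Section 3 contains the proofs.

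### 1.1 Setup

**Majorana strings.** Let $\gamma_1,\dots,\gamma_N$, with $N=2n$, be Majorana operators. For $S\subseteq[N]$, let $\gamma_S$ be their product in increasing order. Under the Jordan–Wigner map these are the Pauli strings, up to phases. We identify $S$ with its indicator $x\in\{0,1\}^N$ and write $S+T$ for symmetric difference.

For even $|S|$, the operator $\hat\gamma_S=i^{-|S|/2}\gamma_S$ is Hermitian and unitary. We put
$$f(S)=\operatorname{Tr}(\rho\,\hat\gamma_S).$$
Fermionic states commute with total parity, so we put $f(S)=0$ for odd $|S|$.

**Problem 1 (Improper PAC-learning).**

- **Instance:** Parameters $\varepsilon,\eta,\delta\in(0,1/2)$, and independent examples $(S,y)$ from an unknown distribution.
- **Promise:** For some unknown $\rho$ in a given class, every example satisfies $|y-f(S)|\le\varepsilon/8$. Labels have $O(\log(1/\varepsilon))$ bits.
- **Output:** A classical circuit $h$ that, with probability at least $1-\delta$, satisfies $\Pr_S[|h(S)-f(S)|>\varepsilon]\le\eta$.

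Exact labels, rounded to this precision, are a special case. Throughout,
$$\tau=\varepsilon/8,\qquad L=\ln(1/\tau),$$
and a string $S$ is called **large** if $|f(S)|\ge\tau$. Running times omit a factor $\operatorname{poly}(1/\eta,L,\log(1/\delta))$. They also bound the number of examples and the time to evaluate $h$.

**Fermionic Gaussian states.** A free-fermionic, or Gaussian, state is specified by a real antisymmetric correlation matrix $\Gamma$ with $\|\Gamma\|\le1$. It may be pure or mixed. Wick's theorem says that $f(S)=\operatorname{Pf}(\Gamma_S)$, where $\Gamma_S$ is the principal submatrix on $S$.

We call the state **$(c,\beta)$-decaying** if, in every row of $\Gamma$, the $j$-th largest absolute value is at most $cj^{-\beta}$. This condition refers to no geometry.

**Commuting-projector states.** An *even operator on* a set $X$ is a linear combination of the $\gamma_U$ with $U\subseteq X$ and $|U|$ even. A pure state $\psi$ is an **$(\ell,\Delta)$-commuting-projector state** if
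$$|\psi\rangle\langle\psi|=\prod_{a\in A}(1-\pi_a),$$
where the $\pi_a$ are commuting even orthogonal projectors on nonempty sets $X_a$, with $|X_a|\le\ell$, and each $X_a$ meets at most $\Delta$ of the other sets.

The interaction graph on $A$ joins $a$ and $b$ when $X_a\cap X_b\ne\emptyset$. Let $V(r)$ bound the size of its balls of radius $r$. One can always take $V(r)=(\Delta+1)^r$.

### 1.2 Overview of the main results

**Theorem 1 (Decaying correlations).** Fix $c>0$ and $\beta>1$. Problem 1 for $(c,\beta)$-decaying Gaussian states can be solved in time $n^{O(d)}$, where
$$d=O_{c,\beta}\big(\varepsilon^{-2\beta/(\beta-1)}\log(1/\varepsilon)\big).$$

On an $m$-dimensional lattice, the hypothesis holds if correlations decay as $\mathrm{dist}^{-\alpha}$ with $\alpha>m$. In particular, consider a quadratic Hamiltonian with bounded couplings of bounded range. Its thermal states at fixed positive temperature have exponentially decaying correlations, and so does its ground state if the single-particle gap is constant [BBR13]. The learner need not know the lattice.

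*Proof sketch.* Deleting the small entries of $\Gamma$ changes the sign of no large Pfaffian. A large string cuts only a few of the remaining entries. Once these are specified, the sign is quadratic over $\mathbb F_2$.

**Theorem 2 (All Gaussian states).** Problem 1 for arbitrary $n$-mode Gaussian states can be solved in time
$$\exp\Big(O\big(\varepsilon^{-1}\sqrt n\,\log^4\tfrac{n}{\varepsilon\eta}\big)\Big).$$

*Proof sketch.* About $\sqrt n$ training strings divide the indices into blocks, such that every training string with a large label is close to a union of blocks. For a Gaussian state, measuring the block parities gives only about $\sqrt n$ atypical outcomes. The sign is then mostly a quadratic polynomial plus a function of about $\sqrt n$ coordinates.

**Theorem 3 (Interacting states).** For every $\Delta$ there is a constant $C$ with the following property. Problem 1 for $(\ell,\Delta)$-commuting-projector states with ball sizes at most $V(r)$, and for their $n$-mode reduced states, can be solved in time $n^{O(d)}$, where
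$$d\le C\ell^3L^2\,V(C\ell^2L).$$
The learner knows neither the projectors nor their supports.

*Proof sketch.* A large string is an approximate local symmetry of the state, except at a few defects. We compare two such strings along a path on which the relevant overlap does not vanish. The symmetries of a four-element group force the phase accumulated along this path to be exactly zero.

**Corollary 1.** The following statements hold for fermions under Majorana strings and for qubits under Pauli strings. They also hold for reduced states.

1. Consider a constant-depth circuit of arbitrary two-qubit gates, or even two-mode gates, with any connectivity. Apply it to $|0\cdots0\rangle$, or to any commuting-projector state with constant $\ell,\Delta$. The resulting states are learnable in time $n^{\operatorname{poly}(1/\varepsilon)}$.
2. On a cubic lattice of fixed dimension with boundedly many modes or qubits per site, commuting-projector states with supports of diameter at most $R$ are learnable in time $n^{\operatorname{poly}(R,\log(1/\varepsilon))}$.

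By part 2, the time is quasi-polynomial in $n/\varepsilon$ for every state obtained from a finite-range commuting-projector state by a nearest-neighbour circuit of polylogarithmic depth.

The next observation indicates why Theorem 1 needs $\beta>1$.

**Proposition 1.** Let $F_k(u)=\bigoplus_{b=1}^w\mathbf 1[u_b=k_b]$, where $u_b$ and $k_b$ are bit strings of equal length at most $D$. Learning $F_k$ from random examples reduces to Problem 1 with $\varepsilon=1/4$ for $(2,1)$-decaying Gaussian states on $O(w^3D^2)$ modes.

The candidate weak pseudorandom function of Boyle et al. [BCG+20] has this form. If it is subexponentially secure, then Problem 1 at $\beta=1$ requires time $2^{n^{\Omega(1)}}$. This reduction uses the label tolerance, and makes no claim about exact labels.

### 1.3 Discussion and open questions

The hardness of fitting a state and the hardness of predicting its measurements are different matters for free fermions. Theorem 3 also shows that PAC-learning needs no simulation algorithm for the target class, since the learner never simulates a state.

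Several questions remain. Is the exponent $1/2$ in Theorem 2 optimal? How far can the dependence on $\varepsilon$ be improved? Our polynomial bounds hold for each fixed accuracy and are not polynomial in $1/\varepsilon$. Finally, does Theorem 3 extend to every unique gapped ground state? Our proof uses commuting projectors in an essential way.

## 2 Preliminaries

### 2.1 Fermionic Gaussian states

Let $M_S=I-\Gamma_S^T\Gamma_S$ and $m_i=1-\sum_j\Gamma_{ij}^2\ge0$. Define the *deficit*
$$\operatorname{def}(S)=\operatorname{Tr}M_S=\sum_{i\in S}m_i+\sum_{i\in S,\ j\notin S}\Gamma_{ij}^2.\tag{1}$$

**Lemma 1.** For a Gaussian state:

1. $1-\operatorname{def}(S)\le f(S)^4\le e^{-\operatorname{def}(S)}$.
2. If $S$ is large, then $\operatorname{def}(S)\le4L$ and every singular value of $\Gamma_S$ is at least $\tau$.
3. There is a real polynomial $p(x)$ of degree $O(L)$ with $p\le f^4$ on all strings and $p\ge f^4-\tau^4$ on large strings.

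*Proof.* The eigenvalues $\mu_i$ of $M_S$ lie in $[0,1]$, and $f(S)^4=\det(\Gamma_S)^2=\prod_i(1-\mu_i)$. This gives part 1 and the bound on the deficit.

For even $|S|$, the singular values of $\Gamma_S$ come in equal pairs, and $|f(S)|$ is the product of one value from each pair. All of them are at most one, so each is at least $|f(S)|$. This proves part 2.

Let $e_j$ be the $j$-th elementary symmetric function of the $\mu_i$. As a sum of principal minors,
$$e_j=\sum_{|J|=j}\Big(\prod_{i\in J}x_i\Big)\det\Big[\delta_{ab}-\sum_c x_c\Gamma_{ca}\Gamma_{cb}\Big]_{a,b\in J}.$$
This has degree at most $2j$. Let $r$ be the least odd integer above $30L$, and put $p=\sum_{j\le r}(-1)^je_j$. The Bonferroni inequalities give
$$0\le f^4-p\le e_{r+1}\le\frac{\operatorname{def}(S)^{r+1}}{(r+1)!}.$$
For large $S$, the last expression is at most $(4eL/(r+1))^{r+1}\le\tau^4$. ∎

### 2.2 Commuting-projector states

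The anticommutation relations give
$$\gamma_S\gamma_T=(-1)^{b(S,T)}\gamma_{S+T},\qquad\gamma_S^\dagger=\pm\gamma_S,\tag{2}$$
where $b(S,T)=|\{(i,j)\in S\times T:i>j\}|$ is bilinear modulo two. For even $|U|$ they also give $\gamma_S\gamma_U\gamma_S^\dagger=(-1)^{|S\cap U|}\gamma_U$. Hence
$$\pi_a^S:=\gamma_S\pi_a\gamma_S^\dagger$$
is an even projector on $X_a$ that depends only on $S\cap X_a$. The vector $\psi_S:=\gamma_S\psi$ is the commuting-projector state of the $\pi_a^S$, with the same interaction graph. We write $\langle O\rangle=\langle\psi|O|\psi\rangle$, with no extra phase.

**Lemma 2 (Exact clustering).** Let $I,I'\subseteq A$ be at distance at least three. If $O$ and $O'$ are even operators on $\bigcup_{a\in I}X_a$ and $\bigcup_{a\in I'}X_a$, then $\langle OO'\rangle=\langle O\rangle\langle O'\rangle$.

*Proof.* No $X_c$ meets both unions, and even operators on disjoint sets commute. So we can split $\prod_c(1-\pi_c)$ into two subproducts $P_1P_2$, where $P_1$ commutes with $O$ and $P_2$ commutes with $O'$. Both fix $\psi$. Therefore
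$$\langle O\rangle\langle O'\rangle=\langle OP_1P_2O'\rangle=\langle P_1OO'P_2\rangle=\langle OO'\rangle.\qquad∎$$

Put $\chi=(\Delta+1)^2$. Greedy colouring divides $A$ into $\chi$ colour classes, with distinct vertices of one class at distance at least three. By Lemma 2, measurements of even observables on the sets $X_a$ of one colour class have independent outcomes, in $\psi$ and in every $\psi_S$.

### 2.3 From polynomials to PAC-learning

Call an example **strong** if $|y|\ge2\tau$. Its string is then large, and $\operatorname{sign}y=\operatorname{sign}f(S)$. A *sign predictor* is a function $s$ with values $\pm1$ such that
$$\Pr[(S,y)\text{ is strong and }s(S)\ne\operatorname{sign}y]\le\eta/2.$$

**Lemma 3.** Fix $k\in\{2,4\}$ and consider two properties of a state.

- **(M)** Some real polynomial $p$ of degree at most $d$ satisfies $p\le f^k$ on all strings and $p\ge f^k-\tau^k$ on large strings.
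- **(S)** Some polynomial $q$ over $\mathbb F_2$ of degree at most $d$ satisfies $\operatorname{sign}f=(-1)^q$ on large strings.

Under (S), a sign predictor can be learned in time $n^{O(d)}$. Under (M), any sign predictor yields a solution of Problem 1 in additional time $n^{O(d)}$.

*Proof.* We use the following standard bound [BEHW89]. Let a family of events have VC dimension $v$, and draw $O((v\log(1/\eta)+\log(1/\delta))/\eta)$ samples. With probability at least $1-\delta/2$, every event of the family that contains no sample has probability at most $\eta/2$.

There are $n^{O(d)}$ monomials of degree at most $d$. Under (S), Gaussian elimination finds a polynomial consistent with the signs of all strong examples. The error events of such polynomials have VC dimension $n^{O(d)}$, so the result is a sign predictor.

Under (M), find a polynomial $p'$ of degree at most $d$ by linear programming, subject to
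$$p'(x)\le(|y|+\tau)^k\ \text{ on all examples},\qquad p'(x)\ge(|y|-2\tau)^k\ \text{ on strong examples}.$$
The polynomial $p$ is feasible, because $|f|^k-\tau^k\ge(|f|-\tau)^k$ when $|f|\ge\tau$. Each constraint is a halfspace condition on $n^{O(d)}$ features of $(x,y)$. So a fresh example violates one of the two with probability at most $\eta/2$.

Output $h=s\cdot\max(p',0)^{1/k}$. Consider a fresh example on which neither $s$ nor $p'$ fails. If it is strong, then $|h-y|\le2\tau$, so $|h-f|\le3\tau$. Otherwise $|h|\le3\tau$ and $|f|\le3\tau$. Rounding $h$ to precision $\tau$ leaves an error of at most $7\tau<\varepsilon$. ∎

The next lemma assembles a polynomial from pieces.

**Lemma 4 (Gluing).** Let $\mathcal X\subseteq\{0,1\}^N$. Let $g_a$ be finitely many polynomials over $\mathbb F_2$ of degree at most $\ell$, and put $D(x)=\{a:g_a(x)=1\}$. Suppose $|D(x)|\le K$ on $\mathcal X$. For each $D$ with $|D|\le K$, let $Y_D$ be a set of at most $v$ coordinates.

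Say that two points of $\mathcal X$ have the same *type* if they have the same set $D$ and agree on $Y_D$. If a function $\mathcal X\to\mathbb F_2$ agrees on each type with a polynomial of degree at most four, then it agrees on $\mathcal X$ with a polynomial of degree at most $K\ell+v+4$.

*Proof.* For $x\in\mathcal X$, the sum
$$\sum_{D'\supseteq D,\ |D'|\le K}\ \prod_{a\in D'}g_a(x)$$
counts the sets between $D$ and $D(x)$. It is odd exactly when $D(x)=D$. Multiplying it by the indicator of an assignment to $Y_D$ gives the indicator of a type, with degree at most $K\ell+v$. Multiply each such indicator by the polynomial of its type, and add. ∎

## 3 Proof of the main results

### 3.1 Gaussian states with decaying correlations

*Proof of Theorem 1.* Lemma 1 gives (M), so it remains to prove (S). Choose $\theta>0$ with
$$\frac{\beta}{\beta-1}\,c^{1/\beta}\theta^{1-1/\beta}=\frac\tau2.$$
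Write $\Gamma=\Gamma'+E$, where $E$ contains the entries of absolute value below $\theta$. Both matrices are antisymmetric. Every absolute row sum and column sum of $E$ is at most
$$\sum_{j\ge1}\min(\theta,cj^{-\beta})\le\int_0^\infty\min(\theta,ct^{-\beta})\,dt=\frac\tau2.$$
Hence $\|E\|\le\tau/2$. If $S$ is large, Lemma 1 shows that $\Gamma_S-tE_S$ is invertible for all $t\in[0,1]$. By continuity,
$$\operatorname{sign}f(S)=\operatorname{sign}\operatorname{Pf}(\Gamma'_S)\ne0.$$

Consider the graph on $[N]$ whose edges are the nonzero entries of $\Gamma'$. Let $D(x)$ be the set of edges cut by $S$. An edge $\{i,j\}$ is cut when $x_i+x_j=1$ modulo two. By (1) and Lemma 1, a large string cuts at most $K=4L/\theta^2$ edges. Let $Y_D$ be the set of endpoints of the edges in $D$.

Fix an order of the connected components $C$ of the graph. Sorting the indices by component gives
$$\operatorname{Pf}(\Gamma'_S)=(-1)^{\operatorname{inv}(x)}\prod_C\operatorname{Pf}(\Gamma'_{S\cap C}).$$
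Here $\operatorname{inv}(x)$ is the sum of $x_ix_j$ over the pairs $i<j$ for which the component of $i$ comes after that of $j$.

Now fix a type of large strings. If $C$ contains a cut edge, then $S\cap C$ is determined by the type: we know the value of $x$ at one vertex of $C$, and we know which edges change that value. The corresponding factor is constant.

Any other component lies entirely inside or entirely outside $S$. Its factor is $\operatorname{Pf}(\Gamma'_C)$ or $1$, according to one coordinate of $x$.

Thus the sign is quadratic on each type. Lemma 4 gives (S) with degree $O(K+1)$, which is the stated bound. Lemma 3 completes the proof. ∎

### 3.2 Arbitrary Gaussian states

By Lemmas 1 and 3, it suffices to learn a sign predictor. Draw a training set, and let $\mathcal T$ be the multiset of its strong examples.

**A partition computed from the data.** Put $b=\lceil\sqrt N/\tau\rceil$. For a partition of $[N]$ into blocks $C$, let $T(S)$ be the union over all blocks of the smaller of $C\cap S$ and $C\setminus S$. In a tie, take $C\cap S$. Then $S+T(S)$ is a union of blocks.

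Start with a single block. While some $S\in\mathcal T$ has $|T(S)|>b$, refine the partition by that string. Each index in $T(S)$ then has its block at least halved, so $\sum_i\log_2|\text{block of }i|$ drops by more than $b$. The process therefore stops after using strings $S_1,\dots,S_\lambda$ with $\lambda\le N\log_2N/b$.

Call a block *covered* if it lies in some $S_j$. At most one block is not covered. Two indices in different blocks are separated by some $S_j$. By (1) and Lemma 1,
$$\sum_{C\text{ covered}}\operatorname{def}(C)\le2\sum_{j=1}^\lambda\operatorname{def}(S_j)\le W:=\frac{8LN\log_2N}{b}.\tag{3}$$

**Lemma 5.** Let $|T|\le b$ and $\alpha\in(0,1)$. Let $\mu$ be any distribution on large strings with $T(S)=T$. Put
$$k=\lceil2\tau^{-2}\ln(3/\alpha)\rceil,\qquad t=1+b+(k+1)W.$$
There are a set $J$ of at most $t$ coordinates, a function $g:\{0,1\}^J\to\{\pm1\}$ and a polynomial $q$ of degree at most two such that
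$$\Pr_{S\sim\mu}\big[\operatorname{sign}f(S)\ne(-1)^{q(x)}g(x_J)\big]\le\alpha.$$

*Proof.* Choose one representative index in each block. Given $T(S)=T$, the value of $x$ at the representative of $C$ determines $S\cap C$.

Call a block *free* if it is covered, has even size and is disjoint from $T$. An odd block has deficit at least one, by Lemma 1. So (3) shows that at most $1+b+W$ blocks are not free.

Write a string $S$ in the support of $\mu$ as the union of its part $S_0$ in the non-free blocks and a family $\mathcal F(S)$ of free blocks. Since $|S|$ is even, so is $|S_0|$. Reordering the Majorana operators gives
$$\hat\gamma_S=(-1)^{\operatorname{inv}(x)}\,\hat\gamma_{S_0}\prod_{C\in\mathcal F(S)}\hat\gamma_C,$$
where $\operatorname{inv}$ is a fixed quadratic polynomial that counts inversions. The factors on the right commute.

For a free block, let $\sigma_C=\operatorname{sign}f(C)$, with $\sigma_C=1$ if $f(C)=0$. Imagine measuring $\hat\gamma_C$ on $\rho$ for every free block. Let $Z$ be the random set of blocks with outcome $-\sigma_C$. By Lemma 1 and (3),
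$$\mathbb E|Z|=\sum_{C\text{ free}}\frac{1-|f(C)|}{2}\le\frac W2.$$
Let $u(Z,S_0)\in[-1,1]$ be the expectation of $\hat\gamma_{S_0}$ after this measurement. Then
$$f(S)=(-1)^{\operatorname{inv}(x)}\prod_{C\in\mathcal F(S)}\sigma_C\ \cdot\ \mathbb E_Z\big[(-1)^{|\mathcal F(S)\cap Z|}u(Z,S_0)\big].$$
The prefactor is $(-1)^{q(x)}$ for a polynomial $q$ of degree at most two.

Replace the expectation by an average over independent copies $Z_1,\dots,Z_k$. For each large $S$, Hoeffding's inequality bounds the probability that the average is zero or has the wrong sign by $e^{-k\tau^2/2}\le\alpha/3$.

By Markov's inequality, the error under $\mu$ is at most $\alpha$ with probability at least $2/3$. Likewise, $\sum_j|Z_j|\le kW$ with probability at least $1/2$. Fix a choice with both properties. Its average depends only on the representatives of the non-free blocks and of the blocks in $\bigcup_jZ_j$. Take these as $J$, and let $g$ be the sign of the average. ∎

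*Proof of Theorem 2.* Choose $s$ and $\alpha$ by
$$s+1=\lceil16N^2/\eta\rceil,\qquad\alpha=\frac{\eta}{16(s+1)},$$
and take $t$ from Lemma 5. After computing the partition, the learner proceeds as follows.

1. For every $|T|\le b$, every $|J|\le t$ and every $z\in\{0,1\}^J$, form the *cell* of examples in $\mathcal T$ with $T(S)=T$ and $x_J=z$.
2. From each nonempty cell, draw $s$ examples with replacement. Find a polynomial of degree at most two consistent with their signs. If there is none, or the cell is empty, use zero.
3. For each $T$, keep the set $J$ whose polynomials make the fewest training errors.

On a new string, the predictor computes $T(S)$ and evaluates the stored polynomial for its cell. If $|T(S)|>b$, it returns $+1$.

Fix $T$ and apply Lemma 5 to the empirical distribution of the examples with $T(S)=T$. For the resulting $J$, the signs in cell $z$ agree with a polynomial of degree at most two, except on a fraction $\alpha_z$. The weighted average of the $\alpha_z$ is at most $\alpha$.

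Test the fitted polynomial on one more draw from the cell. An error requires one of two events.

- One of the $s+1$ draws is exceptional. This has probability at most $(s+1)\alpha_z$.
- The monomial vector of the last draw lies outside the span of the other $s$. These vectors have dimension at most $N^2$, so by symmetry this has probability at most $N^2/(s+1)$.

The expected training error is therefore at most $\eta/8$, and step 3 can only lower it. Repeating the procedure $O(\log(1/\delta))$ times and keeping the best result gives training error at most $\eta/4$, with probability at least $1-\delta/4$.

Every possible output, including its partition, is described by $B=N^{O(t)}$ bits. Take a training set of size $O((B+\log(1/\delta))/\eta^2)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ the true error of every possible output is within $\eta/4$ of its training error. The result is then a sign predictor.

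The running time is $N^{O(t)}$, and $t=O(\varepsilon^{-1}\sqrt n\,L\log N\log(N/\eta))$. ∎

### 3.3 Commuting-projector states

It suffices to prove (M) and (S) for the pure state $\psi$. The degrees will not depend on the number of modes, and passing to a reduced state only sets some variables to zero.

#### Magnitudes

**Lemma 6.** Property (M) holds with $k=2$ and degree $O_\Delta(\ell L^2)$.

*Proof.* Measure all the commuting projectors $\pi_a^S$ on $\psi$, and let $v$ be the number of outcomes equal to one. Then $\Pr[v=0]=f(S)^2$.

Let $S$ be large, and let $v_c$ be the contribution of colour class $c$. It is a sum of independent Bernoulli variables. Hence $\tau^2\le\Pr[v_c=0]\le e^{-\mathbb Ev_c}$, which gives $\mathbb Ev_c\le2L$. By convexity,
$$\mathbb Ee^{v/\chi}\le\max_c\mathbb Ee^{v_c}\le e^{2(e-1)L}\le\tau^{-4}.\tag{4}$$

Let $C_m$ be the Chebyshev polynomial of degree $m$. Put $M=16\chi m$ and
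$$r(v)=C_m\Big(\frac{M+1-2v}{M-1}\Big)\Big/C_m\Big(\frac{M+1}{M-1}\Big),\qquad P(v)=(1-v)\,r(v)^2.$$
Then $P(0)=1$, and $P(v)\le0$ for $v\ge1$.

The denominator of $r$ is at least $\frac12e^{2m/\sqrt M}$. The numerator has absolute value at most one on $[1,M]$, and at most $(10v/M)^m\le e^{4mv/M}$ for $v\ge M$. Using $v\le2\chi e^{v/2\chi}$, we get
$$|P(v)|\le8\chi\,e^{-\sqrt{m/\chi}}\,e^{v/\chi}\qquad(v\ge1).$$

Take $m=\lceil\chi(6L+\ln8\chi)^2\rceil$ and $p(x)=\mathbb EP(v)=\langle P(\sum_a\pi_a^S)\rangle$. Then $p\le f^2$ on all strings, and (4) gives $p\ge f^2-\tau^2$ on large strings. Each $\pi_a^S$ depends on at most $\ell$ coordinates, so $p$ has degree at most $(2m+1)\ell$. ∎

#### Local symmetries and defects

Fix the following constants, which depend only on $\Delta$:
$$B=3\chi,\qquad\kappa=2^{-2B-4},\qquad\theta=\kappa^{3\chi^2}.$$
For $T\subseteq X_a$, define
$$\nu_a(T)=\max_O\big|\langle\gamma_TO\gamma_T^\dagger\rangle-\langle O\rangle\big|,$$
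where $O$ ranges over the even Hermitian operators on $X_a$ of norm at most one. The triangle inequality gives $\nu_a(T+T')\le\nu_a(T)+\nu_a(T')$.

Let $G_a$ be the $\mathbb F_2$-span of all $T\subseteq X_a$ with $\nu_a(T)\le\theta^2/\ell$. Every element of $G_a$ is a sum of at most $\ell$ of these, so $\nu_a\le\theta^2$ on $G_a$.

Define the **defects** of a string, and the space of strings without defects, by
$$D(S)=\{a:S\cap X_a\notin G_a\},\qquad G=\{T:D(T)=\emptyset\}.$$
The set $G$ is a linear subspace, and $D(S+T)=D(S)$ for $T\in G$. Taking $O=\pi_a$ shows that
$$\|\pi_a^S\psi\|\le\theta\qquad\text{for }a\notin D(S).\tag{5}$$

**Lemma 7.** A large string has at most $K:=8\chi\ell^2L/\theta^4$ defects.

*Proof.* Suppose that one colour class contains $m$ defects of $S$. At each of them, $\nu_a(S\cap X_a)>\theta^2/\ell$. Measure a maximizing observable at each of these defects, once in $\psi$ and once in $\psi_S$.

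Both outcome distributions are products. In each factor, the total variation distance is at least $\theta^2/2\ell$. The Bhattacharyya coefficient of that factor is therefore at most $(1-\theta^4/4\ell^2)^{1/2}$. This coefficient is multiplicative, and it bounds the overlap of the two states from above. Thus
$$\tau\le|\langle\psi|\psi_S\rangle|\le e^{-m\theta^4/8\ell^2}.$$
Summing the resulting bound on $m$ over the colour classes proves the claim. ∎

#### Overlaps that do not vanish

For a set $F\subseteq A$ and a string $T$, write
$$R_T(t)=\prod_{a\in F}(1-t\pi_a^T).$$

**Lemma 8.** There is a constant $C_0\ge1$, depending only on $\Delta$, with the following property. Let $S$ be large or in $G$. Put $D=D(S)$ and let $r\ge C_0(|D|+L)$. Suppose that every vertex of $F$ is at distance at least $r$ from $D$, and that $F$ contains no defect of the strings $T_1,T_2$. Then
$$\langle\psi_S|R_{T_2}(t_2)R_{T_1}(t_1)|\psi\rangle\ne0\qquad\text{for all }t_1,t_2\in[0,1].$$

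*Proof.* After multiplying by $\langle\psi|\psi_S\rangle$, it suffices to show that
$$\Big\langle\prod_{a\in A}(1-\pi_a^S)\ R_{T_2}(t_2)R_{T_1}(t_1)\Big\rangle\ne0.\tag{6}$$

*Step 1: sites and weights.* Index the factors in (6) by *sites* in three layers, numbered from right to left. For $i=1,2$ and $a\in F$, the site $(a,i)$ carries the projector $\pi_a^{T_i}$. For $a\in A$, the site $(a,3)$ carries $\pi_a^S$.

Identify $D$ with the corresponding sites of layer 3, and let $\Omega$ be the set of all other sites. By (5), the projector $P_j$ at any $j\in\Omega$ satisfies $\|P_j\psi\|\le\theta$.

The distance between sites is the distance between their vertices. Call distinct sites *adjacent* if their distance is at most two. The closed neighbourhood $\mathcal N(J)$ of a set $J$ then has at most $B|J|$ sites.

Let $w(J)=\langle\prod_{j\in J}P_j\rangle$, with the factors in the order of (6). By Lemma 2, $w$ factorizes over the connected components of $J$. We claim that
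$$|w(J)|\le\kappa^{|J\setminus D|}.\tag{7}$$

Call a site of $J\setminus D$ *exposed* if its support meets the support of no site of $J$ in a lower layer. By descending through the layers, every site of $J\setminus D$ is within distance two of an exposed site. Let $I$ be a maximal set of exposed sites at mutual distances at least three. Every site of $J\setminus D$ is within distance four of $I$, so $|I|\ge|J\setminus D|/3\chi^2$.

An exposed projector commutes with every factor to its right. We can therefore move the projectors of $I$ next to $\psi$. Lemma 2 then gives
$$|w(J)|\le\Big\|\prod_{j\in I}P_j\psi\Big\|=\prod_{j\in I}\|P_j\psi\|\le\theta^{|I|},$$
which proves (7).

We also need a counting bound. For a set $E$ of sites, at most $2^{|E|+Bm}$ sets of size $m$ have all their components meeting $E$. Indeed, a search started from $E$ determines such a set with at most $|E|+Bm$ membership questions.

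*Step 2: no defects.* Give each $j\in\Omega$ a complex variable with $|z_j|\le2$, and set $z_j=1$ on $D$. For a set $U$ of sites, put
$$Z_U=\sum_{J\subseteq U}w(J)\prod_{j\in J}(-z_j).$$
We show by induction on $|U|$ that, for $U\subseteq\Omega$,
$$Z_U\ne0\qquad\text{and}\qquad|Z_{U\setminus j}|\le2|Z_U|\ \text{ for all }j\in U.\tag{8}$$
The base case is $Z_\emptyset=1$. Sorting the terms by the component that contains $j$ gives
$$Z_U=Z_{U\setminus j}+\sum_{\substack{j\in J\subseteq U\\ J\text{ connected}}}w(J)\prod_{i\in J}(-z_i)\ Z_{U\setminus\mathcal N(J)}.$$
By induction, $|Z_{U\setminus\mathcal N(J)}|\le2^{B|J|}|Z_{U\setminus j}|$. Hence
$$\Big|\frac{Z_U}{Z_{U\setminus j}}-1\Big|\le\sum_{m\ge1}2^{1+Bm}(2\kappa)^m2^{Bm}=2\sum_{m\ge1}8^{-m}<\frac12.$$
This proves (8).

The expression in (6) is $Z_{\Omega\cup D}(z^*)$, where $z^*$ equals $t_1$, $t_2$ and $1$ on the three layers. So the lemma is proved when $D=\emptyset$.

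*Step 3: defects.* Now let $D\ne\emptyset$, so that $S$ is large. By (8), the ratio $Q=Z_{\Omega\cup D}/Z_\Omega$ is analytic on the closed polydisc of radius two.

Sort the terms of its numerator by the union $J$ of the components that meet $D$. The remaining components sum to $Z_{\Omega\setminus\mathcal N(J)}$. Then (7), (8) and the counting bound give
$$|Q|\le\sum_{m\ge0}2^{|D|+Bm}(2\kappa)^{m-|D|}2^{Bm}\le2\kappa^{-|D|}.$$

Let $z^\circ$ equal zero on layers 1 and 2, and one on layer 3. At this point, the numerator of $Q$ is $f(S)^2$ and the denominator is a nonzero probability. Thus $Q(z^\circ)\ge\tau^2$.

Consider a monomial in the Taylor series of $Q$, and let $U$ be its set of variables. To compute its coefficient, set all other variables in $\Omega$ to zero. A component of $U\cup D$ that misses $D$ then contributes the same factor to the numerator and the denominator, and it cancels. So the coefficient can be nonzero only if every component of $U\cup D$ meets $D$.

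A monomial that involves layer 1 or 2 must therefore contain a path from $F$ to $D$. Its degree is at least $r/2$. It follows that
$$\zeta\mapsto Q(\zeta z^*)-Q(\zeta z^\circ)$$
vanishes to order at least $r/2$ at the origin. On $|\zeta|\le2$, this function is bounded by $4\kappa^{-|D|}$. The Schwarz lemma gives
$$|Q(z^*)-Q(z^\circ)|\le4\kappa^{-|D|}2^{-r/2}<\tau^2,$$
if $C_0$ is large enough. Hence $Q(z^*)\ne0$. ∎

#### Phases multiply exactly

From now on, fix $r=\lceil C_0(K+L)\rceil$. Let $Y_D$ be the union of the sets $X_a$ over all $a$ at distance less than $r$ from $D$. For $z\ne0$, write $\operatorname{ph}z=z/|z|$.

**Lemma 9.** Let $T\in G$. Suppose that either

1. $S\in G$, or
2. both $S$ and $S+T$ are large, and $T\cap Y_{D(S)}=\emptyset$.

Then the three expectations below are nonzero, and
$$\operatorname{ph}\langle\gamma_S\gamma_T\rangle=\operatorname{ph}\langle\gamma_S\rangle\cdot\operatorname{ph}\langle\gamma_T\rangle.$$

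In the first case, the expectations may be exponentially small. We need this case because a long linear relation among large strings passes through strings that are not large.

*Proof.* Let $F$ be the set of vertices at distance at least $r$ from $D(S)$, with $F=A$ if there are no defects. For $a\notin F$ we have $T\cap X_a=\emptyset$, so $\pi_a^{U+T}=\pi_a^U$ for every string $U$.

We use three identities, valid for all strings $U,W$:
$$R_U(t)\gamma_W=\gamma_WR_{U+W}(t),\tag{9}$$
$$R_{U+T}(1)\,\psi_U=\langle\psi_{U+T}|\psi_U\rangle\,\psi_{U+T},\tag{10}$$
$$R_\emptyset(1)R_T(s)\,\psi=\langle R_T(s)\rangle\,\psi.\tag{11}$$
The first follows from (2). For (10), the factors with $a\notin F$ that are missing from the rank-one projector onto $\psi_{U+T}$ all fix $\psi_U$. For (11), the missing factors $1-\pi_a=1-\pi_a^T$ commute with $R_T(s)$ and fix $\psi$.

By Lemma 8, the two functions
$$\Phi(s,t)=\langle\psi_{S+T}|R_\emptyset(t)R_T(s)|\psi\rangle,\qquad\Psi(s,t)=\langle\psi_S|R_{S+T}(t)R_T(s)|\psi\rangle$$
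have no zeros on $[0,1]^2$. In particular, for $U\in\{S,S+T\}$, the function
$$\varphi_U(t)=\langle\psi_U|R_T(t)|\psi\rangle$$
has no zeros on $[0,1]$. Let $\omega_U\in\mathbb R$ be the continuous change of its argument from $t=0$ to $t=1$.

Equations (2) and (9)–(11) give the restrictions of $\Phi$ and $\Psi$ to the sides of the square. Up to nonzero constant factors, they are as follows.

| | $t=0$ | $s=1$ | $s=0$ | $t=1$ |
|---|---|---|---|---|
| $\Phi$ | $\varphi_{S+T}(s)$ | $\varphi_S(t)$ | $1$ | $\langle R_T(s)\rangle$ |
| $\Psi$ | $\varphi_S(s)$ | $\overline{\varphi_{S+T}(t)}$ | $\overline{\varphi_S(t)}$ | $\varphi_{S+T}(s)$ |

For example, (10) shows that $\Psi(1,t)$ is a multiple of $\langle\psi_S|R_{S+T}(t)|\psi_T\rangle$. By (9), the complex conjugate of this expression is
$$\langle\psi_T|R_{S+T}(t)\gamma_S|\psi\rangle=\langle\psi_T|\gamma_SR_T(t)|\psi\rangle=\pm\varphi_{S+T}(t).$$

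A continuous function without zeros on a square has a continuous argument. So the change of argument along the sides $t=0$ and $s=1$ equals the change along the sides $s=0$ and $t=1$. The function $\langle R_T(s)\rangle$ is positive and contributes no change. The two rows of the table therefore give
$$\omega_{S+T}+\omega_S=0,\qquad\omega_S-\omega_{S+T}=-\omega_S+\omega_{S+T}.$$
These are equalities of real numbers, and they force $\omega_S=0$. Using (10) and $\gamma_S^\dagger=\pm\gamma_S$, we conclude that
$$0<\frac{\varphi_S(1)}{\varphi_S(0)}=\frac{\langle\gamma_S\gamma_T\rangle\,\overline{\langle\gamma_T\rangle}}{\langle\gamma_S\rangle}.\qquad∎$$

#### The sign polynomial

*Proof of Theorem 3.* Lemma 6 gives (M). For (S), we apply Lemma 4 to the large strings, with the defect sets $D(S)$ and the coordinate sets $Y_D$. Each defect indicator depends on at most $\ell$ coordinates. By Lemma 7, $|D|\le K$, and so $|Y_D|\le K\ell V(r)$. It remains to show that the sign has degree at most four on each type.

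Fix a string $S_0$ of a given type. For any $S$ of that type, $T=S+S_0$ avoids $Y_D$. It also lies in $G$: it is empty at the defects, and elsewhere it is a sum of two elements of $G_a$.

Choose a basis $T_1,\dots,T_m$ of $G$ and write $T=\sum_jc_jT_j$. The bits $c_j$ are affine functions of $x$ over $\mathbb F_2$. Apply case 2 of Lemma 9 to $S_0$ and $T$. Then apply case 1 repeatedly to the basis elements. Together with (2), this gives
$$\operatorname{ph}\langle\gamma_S\rangle=(-1)^{q(c)}\operatorname{ph}\langle\gamma_{S_0}\rangle\prod_j\big(\operatorname{ph}\langle\gamma_{T_j}\rangle\big)^{c_j},$$
where $q$ has degree at most two.

Each $\gamma_U$ is Hermitian or anti-Hermitian, so every phase here is a power of $i$. Hence
$$\operatorname{sign}f(S)=(-1)^{q(c)}\,i^{\,u-|S|/2},\qquad u=u_0+\sum_ju_jc_j,$$
for fixed integers $u_0,\dots,u_m\in\{0,1,2,3\}$.

The left side is real, so $u$ and $|S|/2$ have the same parity. Therefore $i^{u-|S|/2}=(-1)^{\lfloor u/2\rfloor+\lfloor|S|/4\rfloor}$. By Lucas' theorem,
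$$\lfloor u/2\rfloor\equiv\binom u2,\qquad\lfloor|S|/4\rfloor\equiv\binom{|S|}4\pmod2.$$
The first expression has degree at most two in the bits $c_j$. The second has degree at most four in $x$.

Lemma 4 now gives (S) with degree at most $K\ell+K\ell V(r)+4$. Both $K$ and $r$ are $O_\Delta(\ell^2L)$, so Lemma 3 gives the stated running time. ∎

*Proof of Corollary 1.* Encode each qubit in the even-parity subspace of two modes. Its Pauli operators become Majorana bilinears, so a Pauli string becomes a Majorana string with a known sign. Add the parity constraint of each qubit to one projector whose support contains it. This changes $\ell$ by a constant factor and leaves the interaction graph unchanged. It therefore suffices to treat fermions.

For part 1, the vacuum is the commuting-projector state of the occupation numbers. A circuit $U$ replaces each $\pi_a$ by $U\pi_aU^\dagger$. At constant depth, $\ell$ and $\Delta$ remain bounded. Then $V(C\ell^2L)\le(\Delta+1)^{C\ell^2L}=\operatorname{poly}(1/\varepsilon)$.

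For part 2, let the dimension be $m$, and tile the lattice by cubes of side $R$. Assign each projector to a cube that meets its support. Replace the projectors assigned to one cube by the single projector $1-\prod(1-\pi_a)$. The new family has $\ell=O(R^m)$, $\Delta=O_m(1)$ and $V(r)=O_m(r^m)$. Theorem 3 applies. ∎

### 3.4 The boundary case $\beta=1$

*Proof of Proposition 1.* Choose a prime $q$ between $64wD$ and $128wD$. Read each bit string as the coefficient list of a polynomial of degree less than $D$ over $\mathbb F_q$. Take modes indexed by $(b,a,v)\in[w]\times\mathbb F_q^2$.

For each $b$, put one fermion in the uniform superposition of the $q$ modes $(b,a,k_b(a))$. This state is a Slater determinant, so it is Gaussian. A row of its correlation matrix has either a single nonzero entry, or one entry of size $1-2/q$ and $q-1$ entries of size $2/q$. The state is therefore $(2,1)$-decaying.

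Map an input $u$ to the product of the parity operators of the modes $(b,a,u_b(a))$, over all $b$ and $a$. This is a Majorana string, and it does not depend on the key. Its expectation is
$$\prod_{b=1}^w\Big(1-\frac{2A_b}{q}\Big),\qquad A_b=|\{a:u_b(a)=k_b(a)\}|.$$
We have $A_b=q$ if $u_b=k_b$, and $A_b<D$ otherwise. So the expectation is within $2wD/q\le1/32$ of $(-1)^{F_k(u)}$.

Thus $(-1)^{F_k(u)}$ is a valid label for $\varepsilon=1/4$, and the sign of an $\varepsilon$-accurate prediction recovers $F_k(u)$. ∎
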